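# Exact worst-case gaps of the aggregated relaxation for capacitated arc routing on two-lane and on large low-dimensional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the optimal total cost of the Capacitated Arc Routing Problem (CARP), with unrestricted fleet size, with the aggregated relaxation of Belenguer and Benavent, taken with integer variables and even degrees.

If every street consists of two required lanes of equal cost, the worst-case ratio is exactly 2. Any aggregated solution can then be converted in polynomial time into routes that at most double the traffic on each street.

Without the two-lane assumption, we determine the ratio asymptotically, for networks of bounded doubling dimension in which the bound is large compared with the radius. It is 2 for arbitrary demands, and $1/(1-(1-2/C)^{C/2})$ for unit demands and fixed even capacity $C$. It tends to $\mathrm e/(\mathrm e-1)$ as demands become small. These asymptotic values also hold for the linear relaxation if the required edges form a connected even graph containing the depot. For the value 2, that graph need not be even. The Disjoint Path inequalities improve none of these constants.

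## Scope and Purpose

Lower bounds based on one variable per edge are a standard means of judging heuristic solutions of arc routing problems. When a gap remains, one would like to know how much of it can be due to the bound. This paper gives sharp answers for two classes of road networks. It also measures two causes of the gap: the indivisibility of large demands, and the demand that vehicles must collect on their way to and from distant streets.

*Keywords:* Arc routing; Lower bounds; Integrality gap; Worst-case analysis

## 1. Introduction

In the CARP, introduced by Golden and Wong [1], vehicles of capacity $C$ leave a depot, service the edges of positive demand of an undirected graph, and return. Each demand is assigned to a single vehicle, and the total length of the routes is minimized.

Belenguer and Benavent [2] studied a relaxation that records only how often each edge is deadheaded. It consists of Capacity and Odd Edge Cutset constraints. They noticed that it ignores the demand collected between the depot and a node set, and introduced three classes of Disjoint Path inequalities to account for this. The resulting bound was optimal on 47 of 87 instances. For the others, they could not tell whether the bound or the heuristic was responsible for the gap. The relaxation has since become a component of exact algorithms, such as that of Bode and Irnich [3].

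Little seems to be known about its worst case. Tour partitioning (Haimovich and Rinnooy Kan [4], Jansen [5]) can be applied to an Euler tour of an aggregated solution. This gives a factor 3, or 2 for unit demands. On trees, the method of Labbé et al. [6] gives a factor 2 for arbitrary demands. Approximation algorithms for the CARP have recently been improved by Zhao and Xiao [7] and by Wang [8], who reaches the ratio $5/2$. Their guarantees are relative to the optimum, not to the aggregated bound. For the travelling salesman problem, the worst-case value of valid inequalities was studied by Goemans [9].

The purpose of this paper is to find the exact ratios in two settings. On two-lane networks, of any size and metric, the ratio is 2. For an arbitrary instance we prove

$$\mathrm{OPT}\le(\rho+\varepsilon)\,\mathrm{IP}+O_\varepsilon(N^2\Delta).$$

Here IP is the integer aggregated bound with even degrees, $\Delta$ is the largest distance from the depot, and $N$ is a covering number that is bounded in bounded dimension. The best possible $\rho$ is 2 in general, and tends to $\mathrm e/(\mathrm e-1)\approx1.582$ for small demands. We do not prove that the additive term can be removed on all networks.

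Three earlier techniques are used. They are the alternating cycles of Dinitz et al. [10], the rounding argument of Beck and Fiala [11], and cells whose size grows with their distance from the depot, as in Adamaszek et al. [12].

Section 2 defines the relaxations, and Section 3 presents the instances with a large gap. Section 4 converts aggregated vectors into routes and settles the two-lane case. Section 5 treats large networks.

## 2. Aggregated relaxations

Let $G=(V,E)$ be connected, with depot 1, costs $c_e\ge0$ and demands $0\le d_e\le C$. Parallel edges are allowed, and loops will occur in auxiliary instances. Write $w_e=d_e/C$, and let $R$ be the set of *required* edges, those with $d_e>0$. Let $h_v$ be the distance from $v$ to the depot, and let $\Delta=\max_v h_v$.

OPT denotes the minimum total cost of all traversals, with any number of vehicles. If $z_e$ counts the deadheading traversals of $e$, the total number of traversals is $y_e=z_e+\chi^R_e$, where $\chi^R$ is the incidence vector of $R$. We put $c(y)=\sum_e c_ey_e$.

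For $S\subseteq V\setminus\{1\}$, let $\delta(S)$ be its cut and $\delta_R(S)=\delta(S)\cap R$. Let $D(S)$ be the demand of the edges with an end in $S$, and let $k(S)=\lceil D(S)/C\rceil$. We call $y\ge\chi^R$ *admissible* if it satisfies the Fractional Capacity constraints

$$y(\delta(S))\ge 2D(S)/C,\qquad S\subseteq V\setminus\{1\}.\tag{1}$$

We consider three bounds:

- LP is the minimum cost of an admissible vector.
- IP is the minimum cost of an admissible integer vector in which every node has even degree.
- $\mathrm{IP}^+$ is defined like IP, with all inequalities DP1, DP2 and DP3 of [2] added.

A vector feasible for IP has even cuts. It therefore satisfies the Capacity and Odd Edge Cutset constraints, written jointly in [2] as $z(\delta(S))\ge\alpha(S)$. After adding the fixed cost of $R$, the cutting plane bound of [2] lies between LP and $\mathrm{IP}^+$.

Fix an orientation $e=(u,v)$ of every edge. For $\pi\in\mathbb R^V$, write $\nabla_e\pi=\pi_u-\pi_v$. Let $b_v$ be the sum of $w_e$ over the edge ends at $v$. The following fact underlies the separation of (1) in [2].

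**Lemma 2.1.** *A vector $y\ge\chi^R$ is admissible if and only if there is a signed flow $g$ with $|g_e|\le y_e-w_e$ and net outflow $b_v$ at every $v\ne1$. Such a flow satisfies*

$$\sum_e g_e\nabla_e\pi=\sum_{e=(u,v)}w_e(\pi_u+\pi_v)\qquad\text{whenever }\pi_1=0.\tag{2}$$

**Proof.** Since $2D(S)/C=b(S)+w(\delta(S))$, inequality (1) is the cut condition for this flow. Identity (2) restates flow conservation. □

## 3. Instances with a large gap

Every Disjoint Path inequality, including its improved versions, has the form

$$\sum_{i=0}^t z(\delta(S_i))+(\text{non-negative terms})\ge\sum_{i=0}^t\alpha(S_i)+2,$$

where $\alpha(S_0)=2k(S_0)-|\delta_R(S_0)|$. Hence an integer vector $y\ge\chi^R$ with even degrees is feasible for $\mathrm{IP}^+$ whenever

$$y(\delta(S))\ge2k(S)+2\qquad\text{for all non-empty }S\subseteq V\setminus\{1\}.\tag{3}$$

We call an instance *two-lane* if all its edges are required and can be grouped into parallel pairs of equal cost. Both examples below are two-lane, and their metrics are those of points on a line.

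**Example 1:** Let $M\ge2$ be even and $C=2M^2$. Join nodes 1 and 2 by $M+4$ edges of cost 1 and demand 1. Join nodes 2 and 3 by $M$ edges of cost 0 and demand $M^2+1$.

Deadhead one edge $(2,3)$ four times. Every cut then has value at least $M+4$, while $k(S)\le M/2+1$. Thus (3) holds and $\mathrm{IP}^+\le M+4$. Each large demand needs a different vehicle, so $\mathrm{OPT}\ge2M$. □

In the second example all demands are equal, and the gap comes from service along the way. A similar accumulation of load occurs in the lower bound for confluent flows of Chen et al. [13].

**Example 2:** Let $C=2q$ with $q\ge2$, and put

$$\lambda=1-\frac1q,\qquad \rho_C=\frac1{1-\lambda^q}.$$

Let $v_0$ be the depot, and place $v_j$ at position $\lambda^{-j}$ on a line, for $j=1,\dots,L$, with $v_0$ at position 0. Join $v_{j-1}$ and $v_j$ by $a_j=M\lambda^j$ edges of unit demand, where $M$ is a multiple of $4q^{L+1}$. Put $p_j=\lambda^{-j}/q$. The edge costs are $c_1=\lambda^{-1}\ge p_1$ and $c_j=p_j$ for $j\ge2$.

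If $j$ is the least index of a node in $S$, then $|\delta_R(S)|\ge a_j$ and

$$\frac{2D(S)}C\le\frac1q\sum_{i=j}^La_i=a_j-M\lambda^{L+1}\le a_j-4.$$

So (3) holds without any deadheading, and $\mathrm{IP}^+=M(L-1+q)/q$.

Now consider a feasible route whose farthest node is $v_i$. Suppose that it services $s_j$ edges between $v_{j-1}$ and $v_j$, so that $\sum_js_j\le2q$. Its cost is at least

$$2\lambda^{-i}+\sum_{j\le i}p_j(s_j-2)^+.$$

Set $\sigma=(\rho_C-1)p_i=\rho_C\lambda^qp_i$. For $j\le i$,

$$\rho_Cp_js_j-p_j(s_j-2)^+\le\sigma s_j+2(\rho_Cp_j-\sigma)^+.$$

This is immediate for $s_j\le2$, and each further unit adds $(\rho_C-1)p_j\le\sigma$ to the left side. The right sides sum to at most

$$2q\sigma+2\sum_{m=0}^{q-1}(\rho_C\lambda^mp_i-\sigma)=2qp_i=2\lambda^{-i}.$$

The route therefore costs at least $\rho_C\sum_jp_js_j$. Adding over all routes gives $\mathrm{OPT}\ge\rho_CML/q$, and so

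$$\frac{\mathrm{OPT}}{\mathrm{IP}^+}\ge\rho_C\,\frac L{L-1+q}.\qquad\square$$

In both examples $\Delta$ does not depend on $M$. Letting $M$ grow, with $L$ fixed and large in Example 2, proves the following.

**Theorem 3.1.** *For every $\varepsilon>0$ there are two-lane instances on a line, with $\mathrm{LP}/\Delta$ arbitrarily large, for which $\mathrm{OPT}\ge(2-\varepsilon)\mathrm{IP}^+$. For every even $C\ge4$ there are such instances with unit demands and $\mathrm{OPT}\ge(\rho_C-\varepsilon)\mathrm{IP}^+$.*

Note that $\rho_4=4/3$ and $\rho_C\to\mathrm e/(\mathrm e-1)$. We also put $\rho_2=1$.

## 4. From aggregated vectors to routes

### 4.1. Arbitrary demands

A *street* is either one edge or two parallel edges of equal cost. We adapt the algorithm of [10] by postponing the moves out of a node. Demands that will share an arc can then first be merged into vehicle loads.

**Theorem 4.1.** *Let $y$ be admissible, and partition the non-loop edges into streets. In polynomial time one can find a CARP solution that traverses each street $s$ at most*

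$$2\max\{2,\lceil y(s)\rceil\}$$

*times. The solution avoids streets with $y(s)=0$ and traverses a loop only to service it.*

**Proof.** Take $g$ from Lemma 2.1, with the edges of each street oriented alike. Replace each street $s=(u,v)$ with $y(s)>0$ by a midpoint $m_s$. Let it send $(w(s)+g(s))/2$ units to $v$ and $(w(s)-g(s))/2$ units to $u$, where a negative amount is a flow in the opposite direction. Both arc flows are at most $y(s)/2$. Cancel all directed cycles. Here and below, arcs of zero flow are deleted.

For every required edge $e$, create a *bin* of size $w_e$. It waits at the midpoint of its street, or at its node if $e$ is a loop. At every node other than the depot, outflow minus inflow equals the total size of the waiting bins. As the network is acyclic, every arc lies on a directed path to the depot.

*Sending* a bin along an arc moves it to the head and subtracts its size from the flow. The depot is never opened, and the other nodes are initially unopened. We repeat the following operations, all of which preserve the balance just described.

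*Open.* Choose an unopened node other than the depot that has either no entering arc, or exactly one, with an open tail. Declare it open. Merge two of its bins as long as their combined size is at most 1. Then send bins as long as some bin is no larger than the flow on a leaving arc. The bins that stay are its *residents*.

*Finish.* If a bin at an open node has exactly the size of the flow on a leaving arc, send it along that arc. The arc disappears.

*Shift.* If arcs remain and neither operation applies, change the flow around a cycle as described below.

An open node has at most one entering arc, and the tail of that arc is open. Bins sent during Open therefore reach only unopened nodes. Consequently, a node receives at most one bin after it has been opened. We maintain the invariant

$$\text{each resident is at least as large as the flow on each arc leaving its node.}\tag{4}$$

Suppose that a Shift is due. Call a node a *source* if it has a leaving arc and no entering arc. Every source is open. We claim that it has at least two leaving arcs. If it had only one, the flow on that arc would equal the total size of its bins. If one of these is a resident, it is the only bin, by (4). Otherwise the only bin is the one that arrived after the opening. In both cases Finish would apply.

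Start at a source and follow arcs forward until an unopened node $x$ is reached. There is a second arc entering $x$. For $x\ne1$, this holds because Open does not apply. If $x=1$ had no second arc, the whole network would be a single directed path, since open nodes have at most one entering arc and its tail is open. This contradicts the claim.

Go backward along that second arc, and continue backward to a source. Leave the source by a different arc, and repeat. The walk never reverses its last step, so its first repeated node closes a cycle. All forward arcs of this cycle have open tails. It also has a backward arc, because the network is acyclic.

Increase the flow on the forward arcs and decrease it on the backward arcs at the same rate. Stop when an arc vanishes or the flow on a forward arc reaches the size of a resident at its tail. This preserves (4), and either an arc has disappeared or Finish applies. After a linear number of operations no arc remains, and all bins are at the depot.

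We next count the bins sent along an arc belonging to street $s$. Its flow does not increase before its tail is opened. The $t$ bins sent at that opening thus have total size at most $y(s)/2$, and any two of them together exceed 1. If $t\ge2$, their total size exceeds $t/2$, so $t\le\lceil y(s)\rceil-1$. At most one more bin is sent, by Finish. The arc therefore carries at most $\max\{2,\lceil y(s)\rceil\}$ bins.

The *trace* of a final bin is the union of the paths followed by its constituents. It is connected and contains the depot. If $m_s$ initially had one leaving arc, the preceding count bounds the number of traces containing $m_s$. If it had two, it had no entering arc, and it lies in at most two traces.

For each final bin, take two traversals of every street whose midpoint lies in its trace, one on each edge if the street has two. Add the loops belonging to the bin. The result is a connected even graph containing the depot. Its Euler tour is a feasible route servicing the bin, and the stated bounds follow. □

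Together with Example 1, this gives the first exact ratio.

**Corollary 4.2.** *On a two-lane instance, every admissible integer vector $y$ can be converted in polynomial time into a CARP solution that traverses each pair of lanes $s$ at most $2y(s)$ times. Over these instances, the suprema of $\mathrm{OPT}/\mathrm{IP}$ and $\mathrm{OPT}/\mathrm{IP}^+$ are both 2.*

Two edges have the same *type* if they have the same ends, cost and demand. Given $y$, let $\tau$ be the sum of $h_u+c_e+h_v$ over one edge $e=(u,v)$ of each type in the support of $y$.

**Corollary 4.3.** *Every admissible $y$ satisfies $\mathrm{OPT}\le2c(y)+4\tau$.*

**Proof.** Within each class of parallel non-loop edges of equal cost, pair the required edges into streets. Move all deadheading of the class to one street, choosing the unpaired required edge if there is one. Admissibility is preserved. The other streets of the class have $y(s)\in\{0,2\}$, and the chosen one is traversed at most $2y(s)+4$ times. □

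### 4.2. Small demands

For $0\le\theta<1/2$, put $\rho(\theta)=1/(1-\mathrm e^{2\theta-1})$.

**Lemma 4.4.** *Let $y$ be admissible.*

(i) *If $1/n\le w_e\le\theta<1/2$ for all $e\in R$, then $\mathrm{OPT}\le\rho(\theta)c(y)+n\tau$.*

(ii) *If demands are unit and $C$ is even, then $\mathrm{OPT}\le\rho_Cc(y)+C\tau$.*

**Proof.** In (ii), put $n=C$. Move all deadheading to parallel edges of demand zero, so that $y_e=1$ on $R$. Take $g$ from Lemma 2.1 and let $W=\sum_ew_e$. Replace each edge $e=(u,v)$ by two opposite arcs, with non-negative rates

$$\mu_{v\to u}=\frac12\Big(y_e+\frac{g_e}{1-w_e}\Big),\qquad \mu_{u\to v}=\frac12\Big(y_e-\frac{g_e}{1-w_e}\Big).$$

We have $(1-2w_e)\mu_{v\to u}-\mu_{u\to v}=g_e-w_e$, and the corresponding expression at $v$ equals $-g_e-w_e$. Writing $m_v$ for the total rate leaving $v$, we obtain

$$m_v=\sum_{a\text{ entering }v}(1-2w_a)\mu_a+2W\cdot\mathbf 1[v=1].\tag{5}$$

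For $v\ne1$ this is flow conservation. The equation at the depot follows by summation.

Start a random walk at the depot. At $v$, it takes a leaving arc $a$ with probability $\mu_a/m_v$, and then stops with probability $2w_a$. Let $\nu_a$ be $2W$ times the expected number of uses of $a$. The expected visit counts, multiplied by $2W$, are the least non-negative solution of the balance equations of this walk. By (5), $m$ is also a solution. Hence $\nu\le\mu$, and the walk stops almost surely. It follows that

$$2W=\sum_a2w_a\nu_a\le\sum_a2w_a\mu_a=2W,$$

so $\nu_a=\mu_a$ on required arcs.

Regard every traversal of a required edge as a service. Starting at the far end of the walk, divide the services greedily into consecutive groups of weight at most $1/2$. To each group assign the initial part of the walk that ends with its last service.

In case (i), suppose that a given step belongs to at least $j+1$ of these initial parts, where $j\ge1$. The services from that step onward then weigh more than $(j-1)(1/2-\theta)+1/2$. The walk survives all but the last of them, so it survives a weight greater than $j(1/2-\theta)$.

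Since $(1-2w)\mathrm e^{2w}\le1$, the survival indicator multiplied by $\exp(2\cdot\text{accumulated weight})$ is a supermartingale. Conditional on the walk taking the given step, the event therefore has probability at most $\mathrm e^{-j(1-2\theta)}$. In case (ii), the walk must survive $jC/2$ services, which has probability at most $(1-2/C)^{jC/2}$. Summing over $j\ge0$, each step belongs in expectation to at most $\rho$ initial parts, where $\rho$ is $\rho(\theta)$ or $\rho_C$.

Traverse each initial part outward and back, performing the services of its group in both directions. This gives a *pattern*: a closed walk through the depot with load at most 1, in which services may repeat. Give each pattern $W$ times its expected multiplicity. The total cost is at most $\rho c(y)$, and every required edge has total service 1. Keep only a cheapest pattern for each vector of service counts by type, so that the family is finite.

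We round the multiplicities as in [11]. Call a type *active* if its service counts, summed over the patterns with fractional multiplicity, exceed $n$. A pattern has at most $n$ services, so there are fewer active types than fractional multiplicities. We can therefore move these multiplicities, preserving the active totals and not increasing the cost, until one becomes an integer. Repeat until all are integers. Once a type is inactive, its total changes by at most $n$.

Edges of one type are interchangeable, so the services can be assigned to distinct edges, and any surplus becomes deadheading. At most $n$ edges of each type remain. Servicing them individually costs at most $n\tau$. □

## 5. Large networks

The bounds of Section 4 that involve $\tau$ are useful when there are few types of edges. We now reduce an arbitrary instance to one with few types, by joining edges into trails that follow the flow.

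For $0<\gamma<1$, let $N(\gamma)$ be the least positive integer with the following property. For every $t>0$, the ring $\{v:t<h_v\le2t\}$ can be divided into at most $N(\gamma)$ sets of diameter at most $\gamma t$. This number is bounded in terms of $\gamma$ and the doubling dimension of the shortest path metric.

### 5.1. Reducing the number of types

**Lemma 5.1.** *Let $0<\varepsilon\le1/20$, let $\gamma\le\varepsilon^3$ with $1/\gamma$ a positive integer, and put $N=N(\gamma)$. Let $y$ be admissible, with cost $\Lambda$. Suppose that a connected multigraph $H$ contains the depot and has multiplicities between $\chi^R$ and $y$. Put $\kappa=1$ if $H$ is even, and $\kappa=2$ otherwise.*

*Then there are an instance $I'$ of capacity 1, an admissible vector $y'$ for it, and a number $P\ge0$ such that*

$$c(y')+P\le(1+O(\varepsilon))\Lambda+O(N\Delta),\tag{6}$$

$$\mathrm{OPT}\le\mathrm{OPT}(I')+\kappa P+O(\varepsilon\Lambda),\qquad \tau(I')=O(N^2\Delta/\gamma^2).\tag{7}$$

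*The implied constants are absolute. The demands of $I'$ are multiples of $\gamma$ and are at most $\max\{\max_ew_e,3\varepsilon\}+\gamma$. If every positive $w_e$ exceeds $\varepsilon$ and is a multiple of $\gamma$, the positive demands of $I'$ are these numbers $w_e$.*

**Proof.** Represent $y$ by the edges of $H$, each of value 1, together with *spare* edges of demand zero that carry the rest of $y$. Only one copy of a required edge keeps its demand. Take $g$ from Lemma 2.1. Identity (2) with $\pi=h$ gives

$$\sum_{e=(u,v)}w_e(h_u+h_v)\le\Lambda.\tag{8}$$

Call $e=(u,v)$ *short* if $c_e\le\varepsilon\min\{h_u,h_v\}$ and $w_e\le\varepsilon$, and *long* otherwise. If the first condition fails, then $h_u+h_v\le3c_e/\varepsilon$. Applying (8) to the remaining long edges, we get

$$\sum_{e=(u,v)\text{ long}}y_e(h_u+h_v)\le4\Lambda/\varepsilon.\tag{9}$$

Divide the rings with $t=\Delta/2,\Delta/4,\dots$ into *cells* as in the definition of $N$, and choose a representative in each cell. The nodes with $h_v=0$ form one more cell, represented by the depot. Every node $v$ is within distance $\gamma h_v$ of its representative. The values of $h$ at the representatives sum to at most $2N\Delta$.

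*Step 1: Rounding the flow on short edges.* Let $\beta_v$ be the net outflow of $g$ at $v$ through short edges. Add a hub and one node for each cell $Q$. Put flow $\beta(Q)$ on an arc from the hub to $Q$, and flow $\beta_v$ on an arc from $Q$ to each $v\in Q$. Together with the short edges, this is a circulation. By flow integrality, any circulation is the expectation of a random integer circulation that rounds every coordinate up or down.

If $\kappa=2$, let $\hat g$ be such a rounding.

If $\kappa=1$, take an Eulerian orientation of $H$. Let $o$ be its $\pm1$ vector on the short edges of $H$, and 0 on the short spare edges. Extend $o$ to a circulation in the same way. Round $(g-o)/2$, multiply the result by 2, and add $o$ to obtain $\hat g$. Then $\hat g=\pm1$ on the short edges of $H$, and $\hat g$ is even on the spare edges.

Let $\hat\beta$ be the net outflow of $\hat g$ on short edges. In both cases $|\hat g_e|\le1$ on $H$, $\mathbb E|\hat g_e|=|g_e|$ on spare edges, and $|\hat\beta(Q)-\beta(Q)|\le2$ for every cell. Also $\mathbb E|\hat\beta_v|=|\beta_v|$, except that it may be larger by 1 at an end of a long edge of $H$. This is because $o$ has net outflow zero at all other nodes.

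By (8) and (9), $\sum_v|\beta_v|h_v\le5\Lambda/\varepsilon$ and $\mathbb E\sum_v|\hat\beta_v|h_v\le9\Lambda/\varepsilon$. Since $1/(1+\varepsilon)+\varepsilon/3<1$, Markov's inequality gives an outcome with

$$\sum_{\text{short spare}}c_e|\hat g_e|\le(1+\varepsilon)\sum_{\text{short spare}}c_ey_e,\qquad \sum_v|\hat\beta_v|h_v\le27\Lambda/\varepsilon^2.\tag{10}$$

Fix this outcome. For any 1-Lipschitz $\pi$ with $\pi_1=0$, comparing each node with its representative gives

$$\Big|\sum_v(\beta_v-\hat\beta_v)\pi_v\Big|\le4N\Delta+O(\varepsilon\Lambda).\tag{11}$$

*Step 2: Forming segments.* Add $|\hat g_e|$ copies of each short spare edge to $H$. Decompose $\hat g$ on the short edges into unit paths and cycles, with $(\hat\beta_v)^+$ paths starting and $(-\hat\beta_v)^+$ paths ending at $v$.

Consider the components formed by the short edges that lie on none of these paths. Discard those containing no edge of $H$. Since $H$ is connected, each remaining component has a *root* that is the depot, a node of a path, or an end of a long edge of $H$.

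Call a connected edge set with initial node $u$ *ripe* if its cost exceeds $\varepsilon h_u$ or its weight exceeds $\varepsilon$.

If $\kappa=1$, each component is a union of cycles. We regard it as a closed trail starting at its root.

If $\kappa=2$, we divide each component into pieces. Take a spanning tree, and treat its other edges as pendant edges. Work from the leaves to the root. At a node $u$, add child branches one at a time to a piece with initial node $u$. A branch consists of a child edge and the unripe piece left at that child. Whenever the piece becomes ripe, set it aside as a *segment* with both ends at $u$. Such a segment has cost at most $4\varepsilon h_u$ and weight at most $3\varepsilon$. We regard the unripe piece left at the root as a single short loop.

In either case, insert the closed trail or loop into a path through its root, if there is one. Otherwise keep it as a separate trail. Cut every trail greedily into segments, ending each as soon as it becomes ripe. Finally, make each long edge of $H$ a segment of its own.

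A segment of short edges with initial node $u$ has cost at most $4\varepsilon h_u$ and weight at most $3\varepsilon$. On it, $h$ lies between $(1-4\varepsilon)h_u$ and $(1+4\varepsilon)h_u$. If $u_\sigma$ and $v_\sigma$ denote the initial and final nodes of segment $\sigma$, then

$$\sum_\sigma(h_{u_\sigma}+h_{v_\sigma})=O(\Lambda/\varepsilon^2).\tag{12}$$

Indeed, segments that are ripe by cost contribute $O(\Lambda/\varepsilon)$. So do those that are ripe by weight, by (8), and the long edges, by (9). An unripe segment is the last one of its trail. It ends either where a path ends, which is covered by (10), or at the root of a separate trail. These roots are distinct, and each is the depot or is covered by (9).

*Step 3: The new instance.* The nodes of $I'$ are the representatives. Every pair is joined by a non-required edge, and the cost of every edge of $I'$ is the distance between its ends in $G$.

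Call a pair $p,p'$ *unbalanced* if $0<h_{p'}<\gamma h_p$. For each segment $\sigma$, add an edge between the representatives of its ends. If these are unbalanced, replace the one nearer the depot by the depot. The demand $w'_\sigma$ of this edge is the weight $w_\sigma$ of the segment, rounded up to a multiple of $\gamma$. Each end has moved by $O(\gamma)(h_{u_\sigma}+h_{v_\sigma})$. By (12), these movements sum to $O(\varepsilon\Lambda)$.

Give value 1 to every segment edge. Complete this to an admissible vector $y'$ by putting values of minimum total cost $Z$ on the other edges. Define

$$\psi(w,a,b)=w(a+b)-(1-w)|a-b|.$$

By Lemma 2.1 and minimum cost flow duality,

$$Z=\max_\pi\sum_\sigma\psi(w'_\sigma,\pi_{p_\sigma},\pi_{p'_\sigma}).$$

Here $p_\sigma,p'_\sigma$ are the ends of the segment edge, and $\pi$ ranges over the 1-Lipschitz functions on the representatives with $\pi_1=0$.

Extend a maximizing $\pi$ to a 1-Lipschitz function on $V$. By (12), restoring the original ends and weights changes the sum by $O(\varepsilon\Lambda)$. For a long edge $e=(u,v)$ of $H$ we have $|g_e|\le1-w_e$, so

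$$\psi(w_e,\pi_u,\pi_v)\le w_e(\pi_u+\pi_v)-g_e\nabla_e\pi.$$

For a segment of short edges,

$$\psi(w_\sigma,\pi_{u_\sigma},\pi_{v_\sigma})\le\sum_{e=(u,v)\in\sigma}w_e(\pi_u+\pi_v)-(\pi_{u_\sigma}-\pi_{v_\sigma})+O(\varepsilon)w_\sigma h_{u_\sigma}.$$

The differences $\pi_{u_\sigma}-\pi_{v_\sigma}$ telescope to $\sum_v\hat\beta_v\pi_v$. The error terms sum to $O(\varepsilon\Lambda)$ by (8). Using (2) and then (11), we obtain

$$\begin{aligned}Z&\le\sum_{\text{long spare}}g_e\nabla_e\pi+\sum_v(\beta_v-\hat\beta_v)\pi_v+O(\varepsilon\Lambda)\\&\le\sum_{\text{long spare}}c_ey_e+4N\Delta+O(\varepsilon\Lambda).\end{aligned}\tag{13}$$

Reroute through the depot any value of $y'$ on an unbalanced pair. This preserves admissibility and multiplies $Z$ by at most $(1+\gamma)/(1-\gamma)$.

*Step 4: The estimates.* Put

$$P=\sum_\sigma\big(c(\sigma)-\operatorname{dist}(u_\sigma,v_\sigma)\big).$$

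Then (6) follows from (10) and (13).

All edges of $\sigma$ can be covered by a walk from $u_\sigma$ to $v_\sigma$ of cost at most

$$\operatorname{dist}(u_\sigma,v_\sigma)+\kappa\big(c(\sigma)-\operatorname{dist}(u_\sigma,v_\sigma)\big).$$

For $\kappa=1$ the segment itself is such a walk. For $\kappa=2$ we traverse its pieces twice. In a solution of $I'$, replace each service by this walk, joined to the ends of the segment edge by shortest paths. Replace each deadheading traversal by a shortest path. The resulting routes are feasible for the original instance, which proves the first part of (7).

Finally, the support of $y'$ joins a representative $p$ to $O(N\log(1/\gamma))$ nodes that are no farther from the depot than $p$. Each such pair has at most $1+1/\gamma$ types, and each type contributes at most $4h_p$ to $\tau$. Summing over $p$ proves the second part of (7).

The bound on the demands follows from the construction. If all positive weights exceed $\varepsilon$, every required edge is long and forms its own segment, which gives the last assertion. □

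### 5.2. The asymptotic ratios

**Theorem 5.2.** *Let $B=\mathrm{IP}$, or let $B=\mathrm{LP}$ if the required edges form a connected even graph containing the depot. For every $\varepsilon>0$ there are constants $\gamma$ and $A$ such that*

$$\mathrm{OPT}\le(\rho+\varepsilon)B+A\,N(\gamma)^2\Delta$$

*in each of the following cases:*

(a) *demands are arbitrary, and $\rho=2$;*

(b) *all demands are at most $\theta C$ with $\theta\le1/7$, and $\rho=1/(1-\mathrm e^{2\theta-1})$;*

(c) *demands are unit, $C$ is even, and $\rho=1/(1-(1-2/C)^{C/2})$.*

*The constants depend only on $\varepsilon$, and also on $C$ in case* (c). *In case* (a), *one may take $B=\mathrm{LP}$ whenever the required edges form a connected graph containing the depot.*

**Proof.** Let $y$ attain $B$. For IP, let $H$ be the component of the depot in the multigraph defined by $y$. It is even, and it contains $R$ by (1). For LP, take $H=R$. Apply Lemma 5.1 with a small parameter $\varepsilon'$.

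In case (a), apply Corollary 4.3 to $I'$. In case (b), apply Lemma 4.4(i) with $n=1/\gamma$ and demand bound $\theta+4\varepsilon'$, noting that $\rho(\theta+4\varepsilon')=\rho(\theta)+O(\varepsilon')$. In case (c), choose $\varepsilon'<1/C$ and make $1/\gamma$ a multiple of $C$. All positive demands of $I'$ then equal $1/C$, and Lemma 4.4(ii) applies.

In every case $\kappa\le\rho$, so (7) gives

$$\mathrm{OPT}\le(\rho+O(\varepsilon'))\big(c(y')+P\big)+O(\varepsilon'B)+O(N^2\Delta/\gamma^3).$$

The theorem follows from (6) when $\varepsilon'$ is small enough. □

Consider a family of instances of bounded doubling dimension in which $B/\Delta\to\infty$. The additive term is then $o(B)$, so $\limsup\mathrm{OPT}/B\le\rho$. By Theorem 3.1, the constants in (a) and (c) are best possible, and so is the limit $\mathrm e/(\mathrm e-1)$ of (b) as $\theta\to0$. This remains true on a line, and with $\mathrm{IP}^+$ in place of $B$.

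## 6. Concluding remarks

On large networks of bounded dimension, the integer aggregated bound certifies asymptotically at least half of the optimal total cost. As demands become small, this fraction rises to $1-1/\mathrm e$. When the required graph is connected and even and contains the depot, the Fractional Capacity constraints alone give both guarantees. Rounding, parity, integrality and the Disjoint Path inequalities do not improve them, although they are useful on particular instances.

Example 2 explains the limitation of the Disjoint Path inequalities. Each of them is satisfied once a single cut has two units of slack, whereas the effect of service along the way grows with the fleet. The example also shows that no finite ratio holds for the deadheading cost alone.

Two questions remain open. The first is whether $\mathrm{OPT}\le2\,\mathrm{IP}$ on every instance. Theorem 4.1 misses this only on streets with $y(s)=1$. The second is whether the constant $\mathrm e/(\mathrm e-1)$ holds for the linear relaxation with Odd Edge Cutset constraints when the required graph is connected but has odd nodes.

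## References

[1] Golden BL, Wong RT. Capacitated arc routing problems. Networks 1981;11:305–15.

[2] Belenguer JM, Benavent E. A cutting plane algorithm for the capacitated arc routing problem. Computers & Operations Research 2003;30:705–28.

[3] Bode C, Irnich S. Cut-first branch-and-price-second for the capacitated arc-routing problem. Operations Research 2012;60:1167–82.

[4] Haimovich M, Rinnooy Kan AHG. Bounds and heuristics for capacitated routing problems. Mathematics of Operations Research 1985;10:527–42.

[5] Jansen K. Bounds for the general capacitated routing problem. Networks 1993;23:165–73.

[6] Labbé M, Laporte G, Mercure H. Capacitated vehicle routing on trees. Operations Research 1991;39:616–22.

[7] Zhao J, Xiao M. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802, 2026.

[8] Wang Z. Improved approximation for unsplittable capacitated vehicle routing using quota trees. arXiv:2610.28501, 2026.

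[9] Goemans MX. Worst-case comparison of valid inequalities for the TSP. Mathematical Programming 1995;69:335–49.

[10] Dinitz Y, Garg N, Goemans MX. On the single-source unsplittable flow problem. Combinatorica 1999;19:17–41.

[11] Beck J, Fiala T. "Integer-making" theorems. Discrete Applied Mathematics 1981;3:1–8.

[12] Adamaszek A, Czumaj A, Lingas A. PTAS for k-tour cover problem on the plane for moderately large values of k. International Journal of Foundations of Computer Science 2010;21:893–904.

[13] Chen J, Kleinberg RD, Lovász L, Rajaraman R, Sundaram R, Vetta A. (Almost) tight bounds and existence theorems for single-commodity confluent flows. Journal of the ACM 2007;54(4).
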